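# Characterizing the Optimality Rules That Can Be Learned Fairly with Square-Root Regret on the Multi-Objective Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, we determine which definitions of an optimal arm can be learned in the Multi-Objective Multi-Armed Bandit (MO-MAB) at the rate known for Pareto optimality. We allow any closed rule mapping the mean vectors to a set of optimal arms, and charge each play its distance to optimality. A policy is fair if every optimal arm gets at least half of a uniform share of the plays in expectation. For a fixed non-constant rule, and up to logarithmic factors, the minimax regret of fair policies is $\sqrt T$ if suboptimal arms have no influence on the optimal set, and $T^{2/3}$ otherwise. For single-valued semialgebraic rules, the same holds without fairness.

With three or more arms, few rules have the faster rate. A monotone rule selecting one Pareto-optimal arm has it exactly when the rule maximizes a fixed scalarization, which must be linear if the rule is translation invariant. A semialgebraic rule selecting one Pareto-optimal arm regardless of the units and origins of the objectives has it only when the rule maximizes a single objective.

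## 1 Multi-Objective Multi-Armed Bandit

A MO-MAB [1] has a set $\mathcal K$ of $K\ge2$ arms and $N$ objectives. On each of $T$ episodes, a player picks an arm $k$ and observes a vector in $[0,1]^N$. This vector is drawn independently of the past from an unknown distribution with mean $\mu_k\in X=(0,1)^N$. We call $\mu=(\mu_k)_k\in\Theta=X^K$ the *profile*, and let $n_k(T)$ count the plays of arm $k$. We write $x\succ y$ when $x_i>y_i$ for every objective $i$, and $\|\cdot\|$ for the maximum norm.

With several objectives, one must decide which arms count as optimal. The Pareto set is one answer. Since it can be large, it is often narrowed down with reference points, normalized scores, ranks or relaxed dominance relations. We treat all such choices at once.

A *rule* assigns to each profile a nonempty set $\mathcal K^*(\mu)$ of optimal arms, in such a way that every set $A_k=\{\mu: k\in\mathcal K^*(\mu)\}$ is closed in $\Theta$. The player knows the rule and $T$. The gap of an arm is the smallest change of the profile that makes it optimal:

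$$\Delta_k(\mu)=\inf_{\theta\in A_k}\|\mu-\theta\|,\qquad \mathbb E[R(T)]=\sum_{k\in\mathcal K}\mathbb E[n_k(T)]\,\Delta_k(\mu), \tag{1}$$

with $\Delta_k=1$ if $A_k$ is empty. For the Pareto rule, $\Delta_k$ is half the usual gap $\varepsilon_k=\max_j\min_i(\mu_{j,i}-\mu_{k,i})$, so Equation 1 is half the usual Pareto regret.

As in [1, 2], no optimal arm is preferred to another. We express this through a weak requirement: a policy is *fair* if $\mathbb E[n_k(T)]\ge T/(2K)$ for every instance and every optimal arm $k$.

Let $O_k$ be the open set of profiles at which $k$ is the only optimal arm. A rule is *single-valued* if each $A_k$ is the closure of $O_k$. The union of the $O_k$ is then dense. A rule is *semialgebraic* if each $A_k$ is a finite Boolean combination of polynomial inequalities. Any semialgebraic procedure $f:\Theta\to\mathcal K$ defines a rule with both properties, by taking for $A_k$ the closure of the interior of $f^{-1}(k)$.

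Our results turn on the following property.

**Definition 1** (Independence). *A rule is independent if $\mathcal K^*$ is constant on every segment in $\Theta$ along which only one coordinate of one arm varies and that arm is never optimal. Otherwise it is dependent.*

For example, select the arm closest in maximum norm to the ideal point $(\max_j\mu_{j,i})_i$. Take $\mu_1=(0.6,0.5)$, $\mu_2=(0.5,0.8)$ and $\mu_3=(s,0.1)$ with $s\in[0.7,0.9]$. Arm 3 is far from optimal, yet the optimal arm switches from 2 to 1 at $s=0.8$. This rule is dependent.

## 2 Pareto UCB1*

Drugan and Nowé [1] introduced Pareto UCB1, along with algorithms based on linear and Chebyshev scalarizations. Durand, Bordet and Gagné [2] refined it into Pareto UCB1*, for which they give the bound

$$\mathbb E[n_k(T)]\le\frac{8\ln(T\sqrt[4]N)}{\varepsilon_k^2}+1+\frac{\pi^2}{3}. \tag{2}$$

Their analysis rules out each suboptimal arm by comparing it with one optimal arm, whose samples cost no regret. We prove a converse. A fair policy can satisfy a bound of this form only if the optimal set never hinges on a suboptimal arm.

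Later work has mostly treated one criterion at a time. Pareto regret alone can be controlled through a single objective [3, 4], and balanced play of the Pareto set is studied in [5]. Several fixed scalarizations have square-root regret [6]. The closest lower bound is that of Shang, Shao and Qian [7], who obtain $T^{2/3}$ for a cumulative version of the ideal-point criterion above.

Independence plays the part of local observability in partial monitoring, which separates $\sqrt T$ from $T^{2/3}$ when losses are linear in the unknown parameter [8, 9]. Our gaps need not have this form. For general losses, Lattimore [10] gives a variational formula for the regret exponent and shows that every value in $[1/2,1]$ occurs, so a dichotomy is not automatic.

Independence is also a local form of Nash's independence of irrelevant alternatives [11] and of its set-valued versions [12]. Social choice theory assumes such axioms, whereas here the axiom is forced by the regret. Sections 4 and 5 then adapt arguments from that theory, which we credit where they are used.

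## 3 Rule Elimination

Algorithm 1 applies successive elimination [13] to an arbitrary rule. It keeps an arm as long as some plausible profile makes it optimal. Let $L=\ln(2KNT^2)$ and $c_n=\sqrt{L/(2n)}$.

**Algorithm 1** Rule Elimination

1. Take as input a number $m\ge1$ of initial rounds. Set $\mathcal C=\mathcal K$ and $B=\Theta$.
2. For rounds $n=1,2,\dots$, until $T$ episodes have been played:
   - play each $k\in\mathcal C$ once and update its empirical mean $\hat\mu_k$;
   - set $B\leftarrow\{\theta\in B:\|\theta_k-\hat\mu_k\|\le c_n\text{ for all }k\in\mathcal C\}$;
   - if $n\ge m$, set $\mathcal C\leftarrow\{k\in\mathcal C:A_k\cap B\ne\emptyset\}$, unless this set is empty.

**Theorem 1.** *Fix a rule and let $T\ge4K$.*

*(a) If the rule is independent, Algorithm 1 with $m=1$ is fair, and*

$$\mathbb E[n_k(T)]\le\frac{2L}{\Delta_k^2}+2\quad\text{for all }k\notin\mathcal K^*(\mu),\qquad \mathbb E[R(T)]\le\sqrt{2KTL}+K+1 .$$

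*(b) For any rule, Algorithm 1 with $m=\lceil (T/K)^{2/3}L^{1/3}\rceil$ is fair, and $\mathbb E[R(T)]\le3(KL)^{1/3}T^{2/3}+K+1$.*

*(c) If the rule is not constant, there is $c>0$, depending only on the rule, such that for all large $T$ every fair policy has regret at least $c\sqrt T$ on some instance. If the rule is dependent, this bound becomes $cT^{2/3}$. For single-valued semialgebraic rules, both bounds hold for every policy.*

*(d) Call a sequence of policies, one per horizon, consistent if $\mathbb E[n_k(T)]=o(T^b)$ for every instance, suboptimal arm $k$ and $b>0$. If the rule is single-valued and dependent, there are an arm $l$ and $\rho>0$ with the following property. For every $H$, there is an instance with $\Delta_l\ge\rho$ on which every consistent sequence has $\liminf_T\mathbb E[n_l(T)]/\ln T\ge H$.*

For fair policies, the dichotomy needs no regularity beyond closedness. Part (d) excludes a bound like Equation 2 without using fairness, semialgebraicity, or the way small gaps are measured.

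**Fact 1** (Change of measure [14, Chapters 14–15]). *Consider two instances $\mu,\mu'$ with independent Bernoulli coordinates. Suppose they differ only in one coordinate of arm $l$, equal to $p$ under $\mu$ and $q$ under $\mu'$. The relative entropy $D$ between the laws of the history satisfies*

$$D\le\mathbb E_\mu[n_l(T)]\,\frac{(p-q)^2}{q(1-q)}.$$

*Every statistic $Z\in[0,1]$ has $|\mathbb E_\mu Z-\mathbb E_{\mu'}Z|\le\sqrt{D/2}$. Every event $F$ has $\mathbb P_\mu[F]+\mathbb P_{\mu'}[F^c]\ge e^{-D}/2$.*

**Fact 2** (Consequence of $C^1$ cell decomposition [15, Chapter 7]). *Let $U$ be a nonempty open box, and let $E\subset U\times\mathbb R$ be semialgebraic with empty interior. Over some nonempty open box $U'\subset U$, the set $E$ is the union of the graphs of finitely many $C^1$ functions $f_1<f_2<\cdots$, possibly none.*

We call the connected regions into which these graphs cut a cylinder over $U'$ its *bands*.

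### 3.1 Upper bounds

Let $G$ be the event that, for every arm $k$ and every $n\le T$, the mean of the first $n$ rewards of $k$ is within $c_n$ of $\mu_k$. Hoeffding's inequality gives $\mathbb P[G^c]\le2KNTe^{-L}=1/T$.

On $G$, the box $B$ always contains $\mu$. Optimal arms are therefore never removed, and each is played at least $\lfloor T/K\rfloor$ times. Since $(1-1/T)(T/K-1)\ge T/(2K)$ for $T\ge4K$, the algorithm is fair.

For (a), suppose that $G$ holds and that arm $k$ survives round $n$. Then $k$ is optimal at some $\theta\in B$. An arm removed in an earlier round is optimal nowhere in $B$, because $B$ only shrinks.

Move the coordinates of these removed arms from their values in $\theta$ to their values in $\mu$, one at a time. The profile stays in $B$, so $k$ stays optimal by independence. Every other arm has $n$ samples, so the final profile is within $2c_n$ of $\mu$. Hence $\Delta_k\le2c_n$.

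It follows that $(n_k(T)-1)\Delta_k^2\le2L$ on $G$, which gives the first bound. By Cauchy–Schwarz, on $G$,

$$\sum_k n_k(T)\Delta_k\le K+\sum_k\sqrt{2Ln_k(T)}\le K+\sqrt{2KTL}.$$

The event $G^c$ adds at most 1 to the expectation.

For (b), on $G$ all of $B$ is within $2c_m$ of $\mu$ after round $m$. Every surviving arm then has gap at most $2c_m$. The regret is at most $Km+2Tc_m+1$, which gives the claim. ∎

### 3.2 Lower bounds

If the rule is not constant, there is a segment along one coordinate of some arm $l$ such that some arm $k$ is optimal at one end only. If the rule is dependent, we choose the segment so that $l$ is never optimal on it.

Write profiles as $(y,s)$, where $s$ is the moving coordinate, with its sign reversed if necessary. The segment is $\{y_0\}\times[s_0,s_1]$, with $k$ suboptimal at $s_0$ and optimal at $s_1$. Let $e$ be the unit vector in the direction of increasing $s$.

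**Definition 2** (Quantities $W$, $\rho$, $\kappa$). *Let*

$$W=\{(y,s):\|y-y_0\|\le r,\ s_0-r\le s\le s_1+r\}.$$

*Take $r>0$ so small that $W\subset\Theta$ and $A_k$ contains no point of $W$ with $s\le s_0+r$. For a dependent rule, require also that $W\cap A_l=\emptyset$, and let $\rho=\min_W\Delta_l>0$. Let $\kappa$ be the maximum of $1/(q(1-q))$ over the entries $q$ of profiles in $W$.*

Such an $r$ exists because $A_k$ and $A_l$ are closed. If the rule is single-valued, $O_k$ accumulates at $(y_0,s_1)$. There are then an open box $U$ and a number $s_2>s_0$ such that

$$U\times[s_0,s_2]\subset\operatorname{int}W,\qquad (U\times\{s_0\})\cap A_k=\emptyset,\qquad U\times\{s_2\}\subset O_k. \tag{3}$$

The boundary of $A_k$ may be very irregular. The next lemma finds a point from which the gap nevertheless grows linearly when only arm $l$ moves.

**Lemma 1.** *There are $\theta^\circ\in A_k\cap\operatorname{int}W$ and $a>0$ such that $\Delta_k(\theta^\circ-\delta e)\ge a\delta$ for all small $\delta>0$. For a single-valued semialgebraic rule, they can be chosen so that also $\Delta_j(\theta^\circ+\delta e)\ge a\delta$ for all $j\ne k$.*

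*Proof.* Let $M=2(s_1-s_0)/r$. Let $\theta^\circ=(y^\circ,s^\circ)$ minimize

$$\varphi(y,s)=s+M\|y-y_0\|$$

over the compact set $A_k\cap W$. Then $\varphi(\theta^\circ)\le s_1$ and $s^\circ>s_0+r$. Thus $s^\circ\le s_1$ and $\|y^\circ-y_0\|<r/2$, so $\theta^\circ$ is interior to $W$.

The function $\varphi$ is $(1+M)$-Lipschitz, and $\varphi(\theta^\circ-\delta e)=\varphi(\theta^\circ)-\delta$. Every point of $A_k\cap W$ is therefore at distance at least $\delta/(1+M)$ from $\theta^\circ-\delta e$. For small $\delta$, so is every point outside $W$. This proves the first claim.

For the second, apply Fact 2 to the part of $A_k\setminus O_k$ in the cylinder of Equation 3. This set has empty interior, since $A_k$ is the closure of the open set $O_k$. Each band is connected, so it lies either inside $O_k$ or outside $A_k$. The lowest band is outside $A_k$ and the highest is inside $O_k$. Hence some graph $f$ has a band outside $A_k$ just below it and a band inside $O_k$ just above it.

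Take $\theta^\circ$ on this graph, and let $M'$ be a local Lipschitz constant of $f$. For small $\delta$, the open balls of radius $\delta/(1+M')$ around $\theta^\circ-\delta e$ and $\theta^\circ+\delta e$ lie in these two bands respectively. Both inequalities follow. ∎

To prove (c), use independent Bernoulli coordinates and let $\mu=\theta^\circ-\delta e$. We first choose $\mu'$ with

$$\mathbb E_{\mu'}[n_k(T)]\ge T/(2K). \tag{4}$$

For a fair policy, take $\mu'=\theta^\circ$. For an arbitrary policy and a single-valued semialgebraic rule, take $\mu'=\theta^\circ+\delta e$. If Equation 4 fails in that case, the regret under $\mu'$ is at least $a\delta T/2$, which suffices for both values of $\delta$ used below.

Fact 1 gives $D\le4\kappa\delta^2\,\mathbb E_\mu[n_l(T)]$. Applying it to $Z=n_k(T)/T$, we find that

$$\mathbb E_\mu[n_k(T)]\ge\frac T{4K}\qquad\text{or}\qquad\mathbb E_\mu[n_l(T)]\ge\frac1{32\kappa K^2\delta^2}.$$

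With $\delta=1/(8K\sqrt{\kappa T})$, the second case is impossible. The regret is then at least $a\delta T/(4K)$, which is of order $\sqrt T$. For a dependent rule, take $\delta=T^{-1/3}$. The regret under $\mu$ is then at least

$$\min\Big\{\frac a{4K},\ \frac\rho{32\kappa K^2}\Big\}\,T^{2/3}.$$

To prove (d), use Equation 3 again. For each nondegenerate closed interval $I\subset[s_0,s_2]$ with rational ends, the set $\{y\in U:\{y\}\times I\subset A_k\setminus O_k\}$ is closed in $U$ and has empty interior. By Baire's theorem, some $y\in U$ lies in none of these sets.

On the segment $\{y\}\times[s_0,s_2]$, the traces of $O_k$ and $\Theta\setminus A_k$ are then nonempty and have dense union. By connectedness, their closures meet. So for every $\delta>0$, this segment contains profiles $\mu\notin A_k$ and $\mu'\in O_k$ at distance at most $\delta$.

Let $F=\{n_k(T)>T/2\}$. Consistency and Markov's inequality give $\mathbb P_\mu[F]+\mathbb P_{\mu'}[F^c]=o(T^{b-1})$ for all $b>0$. Fact 1 yields

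$$\liminf_T\frac{\mathbb E_\mu[n_l(T)]}{\ln T}\ge\frac1{\kappa\delta^2}.$$

Since $\Delta_l(\mu)\ge\rho$ and $\delta$ is arbitrary, this completes the proof of Theorem 1. ∎

## 4 Scalarizations

We now identify the independent rules that select one Pareto-optimal arm. A rule is:

- *efficient* if an arm $k$ is never optimal when $\mu_j\succ\mu_k$ for some $j$;
- *monotone* if an optimal arm stays optimal when its own coordinates increase;
- *translation invariant* if adding the same vector to every arm leaves the optimal set unchanged;
- *unit-free* if applying the same map $x\mapsto(\alpha_ix_i+\beta_i)_i$, with all $\alpha_i>0$, to every arm leaves the optimal set unchanged.

The invariances are required whenever both profiles lie in $\Theta$. No symmetry between arms is assumed. With two arms every rule is independent, so we take $K\ge3$.

**Theorem 2.** *Let $K\ge3$, and let the rule be single-valued, efficient and monotone.*

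*(a) The rule is independent if and only if there is a function $u:X\to\mathbb R$, with $u(x)>u(y)$ whenever $x\succ y$, such that $\arg\max_k u(\mu_k)\subset\mathcal K^*(\mu)$ for all $\mu$.*

*(b) If the rule is also translation invariant, it is independent if and only if $\mathcal K^*(\mu)=\arg\max_k w\cdot\mu_k$ for a fixed nonzero vector $w\ge0$.*

**Theorem 3.** *Let $K\ge3$, and let the rule be single-valued, efficient, semialgebraic and unit-free. It is independent if and only if $\mathcal K^*(\mu)=\arg\max_k\mu_{k,i}$ for one fixed objective $i$. For every other such rule, every policy has worst-case regret $\Omega(T^{2/3})$.*

A linear scalarization never selects an arm that is strictly dominated by a mixture of other arms. Reaching these non-convex parts of the front is the usual reason for using Chebyshev scalarizations [1]. By Theorems 1 and 2, a single-valued, efficient, monotone and translation invariant rule that ever selects such an arm costs $T^{2/3}$ for fair policies. If it is semialgebraic, it costs $T^{2/3}$ for all policies.

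Theorem 3 needs no monotonicity. For $N\ge2$, it covers maximizing the sum or the minimum of the objectives after min–max or z-score normalization across arms. It also covers maximizing the sum of ranks. With ties broken by arm index, these rules are symmetric in the objectives, so none maximizes one fixed objective. All of them cost $T^{2/3}$.

### 4.1 Proof of Theorem 2

We extract a preference relation from the rule. The removal of arm labels follows Arrow's argument [16]. Part (a) is related to the description of non-bossy auctions with scalar bids in [17], and part (b) to the characterization of utilitarianism in [18].

*Sufficiency.* Suppose that $u$ exists and the rule is dependent. Take a segment $\{y\}\times[s_0,s_2]$ from Equation 3. The moving arm $l$ is never optimal on it, so it never maximizes $u$. The maximizers are therefore the same at both ends. At $s_2$ the only one is $k$, so $k$ is optimal at $s_0$, a contradiction. This also proves sufficiency in (b).

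*Pairwise comparisons.* Now assume independence. By monotonicity, a suboptimal arm stays suboptimal as its coordinates decrease. Lowering a suboptimal arm therefore never changes the optimal set.

Give two distinct arms $j,k$ the means $x,y$, and place all other arms strictly below both. By efficiency, the optimal set is a subset of $\{j,k\}$. It does not depend on the other means, since any two choices can be lowered to a common one. Write $(j,x)\rhd(k,y)$ if this set is $\{j\}$. The relation is asymmetric, and it is open in $(x,y)$. It has two further properties.

1. If $\mu\in O_j$, then $(j,\mu_j)\rhd(k,\mu_k)$ for all $k\ne j$. This follows by lowering the remaining arms.
2. If $(k,y)\rhd(j,x)$ fails, then $(j,x')\rhd(k,y')$ for some $x',y'$ arbitrarily close to $x,y$. Indeed, the defining profile lies in $A_j$, the closure of $O_j$, and property 1 applies.

*Transitivity.* For distinct arms $j,k,l$, there is no cycle $(j,x)\rhd(k,y)\rhd(l,z)\rhd(j,x)$. If there were, place the other arms strictly below these three and perturb the profile slightly so that it has a unique optimal arm. The cycle persists, and the optimal arm is one of the three. This contradicts property 1.

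Consequently, $(j,x)\rhd(k,y)\rhd(l,z)$ implies $(j,x)\rhd(l,z)$. Otherwise property 2 and openness would produce a cycle.

*Removing the labels.* Suppose $(j,x)\rhd(k,y)$, and let $l$ be a third arm. For small $\eta>0$, openness and efficiency give

$$(j,x)\rhd(k,y+\eta\mathbf 1)\rhd(l,y)\qquad\text{and}\qquad(l,x)\rhd(j,x-\eta\mathbf 1)\rhd(k,y).$$

Either label can thus be replaced by a third one. Since $K\ge3$, these replacements connect all ordered pairs of distinct arms. We obtain one open, asymmetric, transitive relation $\rhd$ on $X$, which contains $\succ$. Property 2 and transitivity then show that

$$\text{if } y\rhd x \text{ fails, then } x+\eta\mathbf 1\rhd y-\eta\mathbf 1 \tag{5}$$

for every $\eta>0$ that keeps both points in $X$.

*Part (a).* Let $u(x)$ be the volume of the open set $\{z\in X:x\rhd z\}$. If $x\rhd y$, the set for $x$ contains the set for $y$. It also contains all points $z\succ y$ close to $y$, which the set for $y$ does not. Hence $u(x)>u(y)$.

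Let $k$ maximize $u(\mu_k)$. Then no $j$ has $\mu_j\rhd\mu_k$. Raise arm $k$ by $\eta\mathbf 1$ and lower the others by $\eta\mathbf 1$. By Equation 5, arm $k$ now beats every other arm under $\rhd$. This remains true at nearby profiles with a unique optimal arm, and by property 1 that arm is $k$. Letting $\eta\to0$ gives $\mu\in A_k$.

*Part (b).* In a defining profile, the other arms can be placed just below the coordinatewise minimum of $x$ and $y$. Translation invariance therefore implies that $x\rhd y$ depends only on $x-y$. Let $P=\{x-y:x\rhd y\}$, an open set.

We claim that $v\in P$ implies $v/n\in P$ for every integer $n\ge1$. Write $v=x-y$ with $x\rhd y$, and take a small $\eta>0$ with $x-\eta\mathbf 1\rhd y$. Put $y'=y+(v-\eta\mathbf 1)/n$. If $y\rhd y'$, then $n$ equal steps would give $y\rhd x-\eta\mathbf 1$, which is false. Equation 5, with $\eta/(2n)$ in place of $\eta$, now gives $v/n\in P$.

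Suppose that 0 lies in the convex hull of $P$. Since $P$ is open, the weights can be taken rational. So finitely many vectors of $P$, with repetitions, sum to zero. Dividing them by a large $n$ gives a cycle of $\rhd$ inside $X$, which is impossible.

The convex hull of $P$ is thus an open convex set that misses 0. By separation, some $w\neq0$ has $w\cdot v>0$ on $P$. We have $w\ge0$ because $\rhd$ contains $\succ$. By property 1, arm $k$ is the unique maximizer of $w\cdot\mu_k$ on $O_k$. The union of the $O_k$ is dense, so taking closures gives $\mathcal K^*(\mu)=\arg\max_kw\cdot\mu_k$. ∎

### 4.2 Proof of Theorem 3

Maximizing one objective is clearly independent, and the regret bound follows from Theorem 1(c). It remains to consider an independent rule satisfying the assumptions. As in Sen's cardinal version of Arrow's theorem [19], we use the fact that an affine map can match any two distinct values. We finish with a pivotal argument in the style of [20].

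*Two optimal arms must tie in some objective.* Suppose $\mathcal K^*(\mu)=\{j,k\}$. In a small box around $\mu$ no other arm is optimal. By independence, the optimal set in that box depends only on the means of $j$ and $k$.

Assume that $\mu_{j,i}\ne\mu_{k,i}$ for all $i$. Then every nearby pair of means is the image of $(\mu_j,\mu_k)$ under a change of units and origins close to the identity. Both arms are thus optimal throughout a neighborhood of $\mu$, contradicting single-valuedness.

*Only rankings matter.* A *chamber* is the open convex set of profiles inducing given strict rankings of the arms in the $N$ objectives. Suppose that a chamber meets two different sets $O_j$ and $O_k$. Join them by a thin cylinder inside the chamber, with one end in each. Apply Fact 2, in affine coordinates adapted to the cylinder, to the set of profiles with several optimal arms.

Each band has a single optimal arm, and the ends have different ones, so there is at least one graph. A point on a graph touches only two bands. It therefore has exactly two optimal arms. They must tie in some objective, which is impossible in a chamber.

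Each chamber thus has one optimal arm, its *winner*. Consider two chambers that differ by swapping adjacent arms $a,b$ in one ranking. At a point of their common face with no other tie, the optimal arms are the winners of the two chambers. The first step gives:

(S) *Swapping adjacent arms $a,b$ in one ranking either preserves the winner or changes it from one of $a,b$ to the other.*

*Only the top arms matter.* Suppose that swapping $a,b$ in ranking $i$ turns a chamber $Q$ with winner $a$ into a chamber $Q'$ with winner $b$. In another ranking, swap an adjacent pair other than $\{a,b\}$, obtaining $\tilde Q$ and $\tilde Q'$. One of $a,b$ is outside this pair. By symmetry, say it is $b$.

By (S), arm $b$ wins in $\tilde Q'$ and does not win in $\tilde Q$. Applying (S) to $\tilde Q$ and $\tilde Q'$ shows that $a$ wins in $\tilde Q$. Repeating the argument, we can change the other rankings arbitrarily, keeping the relative order of $a$ and $b$ in each, and the two winners remain $a$ and $b$.

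If some arm were above $a$ and $b$ in ranking $i$, we could put it first in all other rankings and contradict efficiency. So only a swap of the first two positions can change the winner. The winner is therefore a function of the top arms $(t_1,\dots,t_N)$. By (S), changing one $t_i$ from $a$ to $b$ either preserves the winner or changes it from one of $a,b$ to the other.

*One objective decides.* Fix $i$ and all top arms except $t_i$. Let $g(a)$ be the winner when $t_i=a$. We show that $g$ is constant or the identity.

If $g(a)\ne g(b)$, then $\{g(a),g(b)\}=\{a,b\}$. Let $c$ be any third arm. If $g(a)=b$ and $g(b)=a$, then $g(c)$ would have to equal both. Hence $g(a)=a$ and $g(b)=b$, and $g(c)\in\{a,c\}\cap\{b,c\}=\{c\}$.

By efficiency, an arm that is first in every ranking wins, so the winner is not constant. Thus $g$ is the identity for some $i$ and some choice of the other top arms. Change one of those from $b$ to $c$, obtaining a function $g'$. Then $g'(a)=a$ for $a\notin\{b,c\}$, while $g'(b)\in\{b,c\}$. So $g'$ is not constant and is again the identity.

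The top arm of objective $i$ therefore wins in every chamber. Taking closures completes the proof. ∎

## 5 Dominance Relations

We return to rules in which, as in [2], an arm is ruled out by one other arm. A *dominance relation* is an open asymmetric relation $\rhd$ on $X$ with three properties:

- it contains $\succ$;
- $x'\ge x\rhd y\ge y'$ implies $x'\rhd y'$;
- the set $\mathcal K^*(\mu)=\{k:\text{no }j\text{ has }\mu_j\rhd\mu_k\}$ is never empty.

The third property defines its rule. The relation is *unit-free* if it is preserved by the changes of units and origins of Section 4.

**Theorem 4.** *For $K\ge3$, the rule of a dominance relation is independent if and only if the relation is transitive. For a unit-free dominance relation, this holds if and only if it is Pareto dominance on a fixed nonempty set of objectives.*

For example, let $N>K\geq3$, and say that $x\rhd y$ when $x_i>y_i$ in all but at most one objective. Along a cycle, each objective must fail on some edge, so there is no cycle on at most $K$ arms. This is therefore a dominance relation. By Theorems 1 and 4, this slight relaxation of Pareto dominance raises the rate for fair policies from $\sqrt T$ to $T^{2/3}$.

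To prove Theorem 4, first assume transitivity. If a suboptimal arm $l$ dominates $k$, then the arm that dominates $l$ also dominates $k$. So while $l$ is suboptimal, the optimal set is determined by the other arms, and the rule is independent.

Conversely, assume independence and let $x\rhd y\rhd z$. Take $v$ strictly below all three, and consider the profile $(x,y,z,v,\dots,v)$. Lower arm 2 to $v$, one coordinate at a time. Arm 1 dominates it throughout, so arm 3 remains suboptimal. At the end, only arm 1 can dominate arm 3, because $z\rhd v$. Hence $x\rhd z$.

The last claim follows from Gibbard's oligarchy argument [21]. For a unit-free relation, $x\rhd y$ depends only on the signs of $x-y$. Call a set $I$ of objectives *decisive* if $x\rhd y$ whenever $x_i>y_i$ on $I$ and $x_i<y_i$ elsewhere. The full set is decisive and the empty set is not.

Assume transitivity, and let $I,I'$ be decisive. Choose $x,y,z$ with

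- $x_i>y_i>z_i$ on $I\cap I'$;
- $z_i>x_i>y_i$ on $I\setminus I'$;
- $y_i>z_i>x_i$ on $I'\setminus I$;
- $z_i>y_i>x_i$ elsewhere.

Then $x\rhd y\rhd z$, so $x\rhd z$ and $I\cap I'$ is decisive. There is thus a smallest decisive set $J$, which is nonempty.

If $x_i>y_i$ on $J$, the second defining property gives $x\rhd y$. If $x\rhd y$, openness lets us lower $x$ slightly to break ties, so $\{i:x_i>y_i\}$ is decisive and contains $J$. Hence $\rhd$ is Pareto dominance on $J$. Conversely, that relation is transitive. ∎

## 6 Conclusion

We have shown that a fair policy can match the logarithmic form of the Pareto UCB1* bound exactly when suboptimal arms have no influence on the optimal set. Every other rule costs $T^{2/3}$ up to logarithmic factors, even without fairness if it is single-valued and semialgebraic. With three or more arms, the monotone ways of selecting one Pareto-optimal arm fairly at the square-root rate are exactly the fixed scalarizations.

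The constants in the lower bounds depend on the rule, and we make no claim about the running time of the elimination test for a general rule. We have not classified rules with several optimal arms when fairness is dropped.

## References

[1] M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

[2] A. Durand, C. Bordet, and C. Gagné. Improving the Pareto UCB1 algorithm on the multi-objective multi-armed bandit. In *NIPS Workshop on Bayesian Optimization*, 2014.

[3] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *ICML*, 2023.

[4] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

[5] M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

[6] A. Durand and C. Gagné. Estimating quality in multi-objective bandits optimization. arXiv:1701.01095, 2017.

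[7] X. Shang, H. Shao, and J. Qian. Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses. arXiv:2010.08061, 2020.

[8] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

[9] J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *Journal of Machine Learning Research*, 24, 2023.

[10] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*, 2022.

[11] J. F. Nash. The bargaining problem. *Econometrica*, 18(2), 1950.

[12] F. Brandt and P. Harrenstein. Set-rationalizable choice and self-stability. *Journal of Economic Theory*, 146(4), 2011.

[13] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

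[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] K. J. Arrow. *Social Choice and Individual Values*. Wiley, second edition, 1963.

[17] D. Mishra and A. Quadir. Non-bossy single object auctions. *Economic Theory Bulletin*, 2, 2014.

[18] C. d'Aspremont and L. Gevers. Equity and the informational basis of collective choice. *Review of Economic Studies*, 44(2), 1977.

[19] A. K. Sen. *Collective Choice and Social Welfare*. Holden-Day, 1970.

[20] S. Barberà. Strategy-proofness and pivotal voters: A direct proof of the Gibbard–Satterthwaite theorem. *International Economic Review*, 24(2), 1983.

[21] A. Gibbard. Intransitive social indifference and the Arrow dilemma. *Review of Economic Design*, 18, 2014.
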